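# DOUBLE ORACLE IS EXPONENTIAL ON GAME TREES FOR EVERY ACCURATE META-SOLVER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Double oracle (DO) and policy-space response oracles (PSRO) solve a zero-sum game by repeatedly solving a small *meta-game* and adding best responses to its solution. The known exponential lower bound on zero-sum game trees relies on adversarial choices, and it disappears when the meta-solver is perturbed. We show that the worst case survives on other trees. Call a meta-solver *$\delta$-accurate* if its output always has exploitability at most $\delta$ inside the meta-game. We construct perfect-recall game trees with $k^{O(1)}$ nodes and payoffs in $[-1,1]$ on which, from a fixed initial profile, every $1/6$-accurate meta-solver leaves the exploitability at $11/6$ or more for $2^k-1$ rounds. The meta-solver may be randomized and may know the whole game. The oracle returns pure strategies, may break ties in any way, and may make a small inverse-polynomial error. The result covers every selection of Nash equilibria, Nash mixed with uniform mass up to $1/12$, and the anchored quantal-response equilibrium (QRE) under a constant temperature cap. Without the cap, no fixed anchor mix and non-increasing temperature schedule, chosen from the target accuracy alone, give the anchored QRE a round bound polynomial in the game size and the inverse accuracy. Finally, if each player makes at most $b$ binary decisions per play, the best accurate meta-solver needs $2^{2^{\Theta(b)}}$ rounds in the worst case at any fixed accuracy up to $1/6$, whatever the number of chance outcomes.

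## 1 INTRODUCTION

Double oracle (McMahan et al., 2003) and PSRO (Lanctot et al., 2017) maintain a population of pure strategies for each player. In a round, a *meta-solver* turns the payoff matrix between the populations into a pair of mixtures. An oracle then adds a full-game best response to each mixture. Oracle calls dominate the cost, so one wants a meta-solver that keeps the number of rounds polynomial in the size of the game.

Zhang & Sandholm (2024) showed that exact Nash can fail to do so. On their family $G_k$ of zero-sum trees, DO spends $2^{k-1}$ rounds at gap $2/k$ if the initial strategies, the meta-game equilibria and the best responses are all chosen adversarially. They asked whether a tree-form lower bound survives the removal of any of these assumptions. They also asked whether a simple modification of DO is polynomial on zero-sum trees.

Anonymous (2027) proposed such a modification: replace Nash by an anchored QRE. On $G_k$ this takes at most $4k$ rounds. The proof needs only two properties of the meta-solution, full support and small exploitability inside the meta-game (see also Li & Huang, 2026). Neither property refers to $G_k$. It is therefore natural to hope that some way of perturbing the meta-game equilibrium works on every tree.

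We prove that none does, as long as the perturbed solution remains an approximate equilibrium of the meta-game. A single family of trees defeats all such meta-solvers at once. The tolerance granted to the meta-solver and the exploitability it is left with are both absolute constants.

The construction makes DO count. A strategy encodes a $k$-bit number, and the tree runs a short hashing protocol that pays the larger number. A rare *audit* rewards a strategy for encoding the successor of its opponent's number. The main obstacle is that a best response may lie in the protocol. With a constant tolerance, the meta-solver can put weight on old strategies that cause hash collisions. Lying then becomes profitable, and lies can accumulate from round to round. We give each player a cheap *appeal* that overrides the protocol, so that appealing is always better than lying. One player's appeal takes priority over the other's, which keeps appeals from accumulating.

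**Contributions.**

1. **A lower bound for all accurate meta-solvers.** Every $1/6$-accurate meta-solver needs $2^{N^{\Omega(1)}}$ rounds to bring the exploitability below $11/6$ on a tree with $N$ nodes (Theorem 4.1). No equilibrium or tie is chosen adversarially. A variant of the tree gives the same bound, with high probability, from a uniformly random start (Remark 4.10).

2. **Annealing does not repair it.** For every fixed anchor mix, the anchored QRE has no polynomial round bound under non-increasing temperature schedules that depend only on the target accuracy, however hot they start (Theorem 5.2).

3. **The dependence on depth.** A harmonic average of past meta-game equilibria gives a $\delta$-accurate meta-solver that reaches exploitability $\delta$ within $\exp(O(2^b/\delta))$ rounds of exact best responses, where $b$ is the decision depth (Theorem 6.1). For fixed $\delta\le1/6$, the doubly exponential dependence on $b$ is necessary (Corollary 6.2).

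## 2 Related Work

**Lower bounds.** Besides $G_k$, Zhang & Sandholm (2024) give a tree-form lower bound that is not zero-sum and uses adversarial equilibria. They also give constant-gap lower bounds based on the *bigger-number game*, represented as a stochastic game whose unfolding into a tree has exponential size. Li & Huang (2026) show that these bigger-number bounds apply to every meta-solver. Our populations also play an approximate bigger-number game. The new difficulty is that a small tree contains many strategies that encode no number, and the oracle must be kept away from them. Hazan & Koren (2016) and Zhang et al. (2026) prove lower bounds polynomial in the number of pure strategies of an unstructured matrix game. These do not give superpolynomial bounds in the size of a tree.

**Modifications of double oracle.** Regularized meta-solvers include regularized replicator dynamics (Wang & Wellman, 2023), and the anchored QRE and $\varepsilon$-mixed Nash (Anonymous, 2027; Li & Huang, 2026). The $\alpha$-double oracle of Zhang & Sandholm (2024) adds a response only if it gains at least $\alpha$. Corollary 4.9 applies to each of these. Sequence-form and extensive-form DO (Bosansky et al., 2014; McAleer et al., 2021) take polynomially many iterations, but they use a different kind of restricted game. Dziwoki & Horčík (2026) perturb the oracle. Anytime PSRO (McAleer et al., 2022) submits mixtures that need not be near-equilibria of the meta-game. Our lower bound does not cover these last three approaches.

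**Size-independent upper bounds.** Assos et al. (2023) bound a variant of DO in terms of threshold and sequential fat-shattering dimensions, with a round count exponential in the latter. Theorem 6.1 rests on the same principle, that a long run exhibits a large triangular pattern in the payoffs. Our algorithm submits only accurate meta-solutions, so it is comparable with our lower bound.

**Techniques.** The comparison protocol is a version of the greater-than protocol of Nisan (1993), built on the noisy binary search of Feige et al. (1994). We reduce its randomness as in Newman (1991). Evaluating gates by best responses is familiar from Daskalakis et al. (2009). Testing triangular patterns against the Hilbert matrix goes back at least to Kwapień & Pełczyński (1970).

## 3 Preliminaries

A *game tree* is a finite two-player zero-sum extensive-form game with perfect recall and leaf payoffs in $[-1,1]$. Chance moves and imperfect information are allowed. Player 1 maximizes the expected payoff $u$, and $N$ is the number of nodes. The tree has *decision depth* at most $b$ if, along every play and for each player, the product of the numbers of actions at that player's nodes is at most $2^b$. The *exploitability* of a mixed profile is

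$$\mathrm{NashConv}(\mu,\nu)=\max_x u(x,\nu)-\min_y u(\mu,y).$$

**The loop.** DO starts from singleton populations $\Pi_1^0,\Pi_2^0$. In round $t=0,1,\dots$ the meta-solver picks a *meta-solution* $(\mu^t,\nu^t)\in\Delta(\Pi_1^t)\times\Delta(\Pi_2^t)$. For each player, an *$\eta$-oracle* returns a pure strategy whose payoff against the opponent's mixture is within $\eta$ of optimal. Both strategies are added to the populations. The oracle is *exact* if $\eta=0$.

**Definition 3.1** (Accuracy). A profile $(\mu,\nu)$ on the current populations is *$\delta$-accurate* if

$$\max_{x\in\Pi_1^t}u(x,\nu)-\min_{y\in\Pi_2^t}u(\mu,y)\le\delta. \tag{1}$$

A meta-solver is $\delta$-accurate if all its meta-solutions are. It is otherwise arbitrary.

Accuracy is the property behind the usual termination argument for DO: if neither exact best response is new, the exploitability is at most $\delta$.

**The anchored QRE.** Given a temperature $\tau>0$ and full-support anchors $\rho_1,\rho_2$ on the populations, the anchored QRE is the saddle point of

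$$u(\mu,\nu)-\tau\,\mathrm{KL}(\mu\|\rho_1)+\tau\,\mathrm{KL}(\nu\|\rho_2).$$

It satisfies $\mu_x\propto\rho_{1,x}e^{u(x,\nu)/\tau}$, and symmetrically for $\nu$. Write $\rho_{\min}$ for the smallest anchor mass. We use two facts from Anonymous (2027):

$$\text{every strategy has mass at least }\rho_{\min}e^{-2/\tau},\qquad\text{the profile is }2\tau\log(1/\rho_{\min})\text{-accurate}. \tag{2}$$

The first follows from the logit form. The second follows by comparing each player's mixture with a point mass in the objective.

*Perturbed PSRO* is DO with this meta-solver and temperatures $\tau_t$. Its anchor is $(1-\varepsilon)$ times the previous meta-solution plus $\varepsilon$ times the uniform distribution on the population. Hence $\rho_{\min}\ge\varepsilon/(t+1)$ in round $t$.

## 4 An Exponential Lower Bound for Every Accurate Meta-Solver

Throughout, $k=2^L$ is a sufficiently large power of two.

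**Theorem 4.1** (Exponential lower bound). *There is a game tree $H_k$ with $k^{O(1)}$ nodes and decision depth $O(\log k)$, together with pure strategies $x^0,y^0$, such that the following holds. Run DO from $\{x^0\},\{y^0\}$ with any $1/6$-accurate meta-solver and any $\eta$-oracle with $\eta\le k^{-30}$. Then in every round $t\le 2^k-2$, every profile supported on the populations has exploitability at least $11/6$.*

The statement holds for every run, so randomization does not help. We have not optimized the exponents: the tree below has $O(k^{309})$ nodes. The proofs for this section are in Appendix A.

**The comparison protocol.** View $n\in\{0,\dots,2^k-1\}$ as a $k$-bit string, most significant bit first. Let $n_{\le j}\in\mathbb F_2^k$ consist of its first $j$ bits followed by zeros. A *seed* is a tuple $r=(Q_1,\dots,Q_{3L})$ of $24\times k$ matrices over $\mathbb F_2$.

A referee walks on the binary tree of dyadic subintervals of $\{1,\dots,k\}$, starting at the root. Suppose that at step $s\le 3L$ the interval is $[l,l']$, and put $j=\lfloor(l+l')/2\rfloor$. A player holding $n$ privately sends the referee the two hashes $Q_sn_{\le l-1}$ and $Q_sn_{\le j}$. The referee announces

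- *up*, if the players' first hashes differ;
- *left*, if the first hashes agree and the second hashes differ;
- *right*, otherwise.

The walk moves to the parent, left child or right child accordingly, and stays in place if that node does not exist. After $3L$ steps each player sends the bit of its number at the left endpoint of the current interval. The *output* is player 1's bit minus player 2's bit.

**Lemma 4.2** (Comparison). *There is a list of $R=6k^{21}$ seeds such that, for all $m,n$, the output on $(m,n)$ equals $\operatorname{sign}(m-n)$ for all but a $2k^{-20}$ fraction of the list.*

Fix this list. A *message cell* is a pair $(h,j)$, where $h$ is a sequence of announcements and $j$ indexes a bit of the message sent after $h$. There are $O(3^{3L})=O(k^{4.76})$ message cells. This is far smaller than the inverse of the error probability, because the players hear only the announcements and never each other's hashes.

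**The successor network.** We next add auxiliary cells, so that each cell for $n+1$ is determined by at most two cells for $n$. Cell values are written as signs.

**Lemma 4.3** (Local successor rule). *For each seed there are a set $C$ of $M=k^7$ cells containing the message cells, vectors $\sigma(n)\in\{\pm1\}^C$, a matrix $W\in\{0,\pm1\}^{C\times C}$ and a vector $\xi\in\{0,\pm1\}^C$ such that:*

1. *the message cells of $\sigma(n)$ hold the messages of a player with number $n$;*
2. *$\sigma_c(n+1)\,\big(\xi+W\sigma(n)\big)_c\ge1$ for all $c\in C$ and $n\le 2^k-2$;*
3. *every row and every column of $W$ has at most two nonzero entries, and the columns of message cells are zero.*

We suppress the dependence of these objects on the seed. By (3), $(\xi+Wv)_c$ is a sum of three *terms*: the constant $\xi_c$, and two terms that are each either zero or of the form $W_{cc'}v_{c'}$.

**Definition 4.4** (The family $H_k$). Let $\beta=1/20$ and $\lambda=k^{-8}$. Chance draws a uniform position in the list of seeds and shows it to both players. Each player $i$ secretly chooses a *phase* $\phi_i\in\mathbb Z_3$ and an *appeal* $a_i\in\{0,1\}$. Chance then secretly chooses one of three branches.

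- **Duel** (probability $1-\beta-\lambda$). The protocol is run, with the players free to send any messages. Player 1 receives $+1$ if $a_1=1$. It receives $-1$ if $a_1=0$ and $a_2=1$. Otherwise it receives the output of the protocol.
- **Toll** (probability $\lambda$). Player 1 receives $a_2-a_1$.
- **Audit** (probability $\beta$). Chance uniformly picks a player $i$, a cell $c$, and one of the three terms of row $c$. It reads cell $c$ from player $i$ and obtains a sign $v$. It evaluates the term, reading cell $c'$ from the other player if needed, and obtains $z\in\{0,\pm1\}$. Player $i$ receives $(1+vz)/2$ from the other player if $\phi_i=\phi_{-i}+1$, and nothing otherwise.

To *read* an auxiliary cell, chance shows the player the name of the cell and asks for a sign. To read a message cell $(h,j)$, chance asks for messages exactly as in a duel, makes the announcements $h$ regardless of the answers, and records bit $j$ of the message that follows $h$.

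A player observes only the seed, its own earlier actions, and either a cell name or the announcements so far. In particular it cannot distinguish the reading of a message cell from a duel.

The game has perfect recall. At each seed, a pure strategy of player $i$ amounts to a triple $(\phi_i,a_i,v_i)$ with $v_i\in\{\pm1\}^C$, since its own earlier messages are determined by the announcements. The triples at different seeds can be chosen independently. The payoff $u$ is the average over seeds of

$$u_r=(1-\beta-\lambda)\,D_r+\beta A_r+\lambda(a_2-a_1). \tag{3}$$

Here $D_r\in[-1,1]$ is the duel payoff, and

$$4A_r=\mathbb I[\phi_1=\phi_2+1]\,\big(1+s(v_1,v_2)\big)-\mathbb I[\phi_2=\phi_1+1]\,\big(1+s(v_2,v_1)\big), \tag{4}$$

where $s(v,v')=v^\top(\xi+Wv')/(3M)\in[-1,1]$.

**Levels.** A strategy is *honest for $n$ at $r$* if its phase there is $n \bmod 3$ and its cells are $\sigma(n)$. Honesty places no condition on the appeal. A strategy of player $i$ has *level $n$* if it is honest for $n$ at every seed and appeals on at most a fraction $\zeta_i$ of the seeds, where

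$$\zeta_1=k^{-2},\qquad\zeta_2=k^{-11}.$$

Let $x^0,y^0$ be level-0 strategies that never appeal.

**Lemma 4.5** (Order). *If $x$ has level $m$ and $y$ has level $n$, then $|u(x,y)-\operatorname{sign}(m-n)|\le1/12$.*

**Lemma 4.6** (Concentration). *Suppose each population consists of one strategy of level $t$ and any number of strategies of lower level. Then every $1/6$-accurate profile gives mass at least $4/5$ to each level-$t$ strategy.*

**Lemma 4.7** (Audit). *Fix a seed $r$ and $t\le2^k-2$. Let $\nu$ give mass at least $4/5$ to strategies honest for $t$ at $r$. If $x^+$ is honest for $t+1$ at $r$ and $x$ is not, then*

$$A_r(x^+,\nu)-A_r(x,\nu)\ge\frac1{30M}.$$

*The symmetric statement holds for player 2.*

The next lemma is the core of the argument. Its conclusion has the same appeal bounds as its hypothesis, so it can be applied exponentially many times.

**Lemma 4.8** (Forced successor). *Let $t\le2^k-2$ and $\eta\le k^{-30}$. Suppose a mixture of either player is supported on strategies of level at most $t$ and gives mass at least $4/5$ to level $t$. Then every response of an $\eta$-oracle to it has level $t+1$.*

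The game itself is easy: player 1 secures $11/12$ by appealing at every seed. But against a mixture as in Lemma 4.8, the honest successor already wins almost every duel. The toll then keeps the oracle from returning that strategy.

**Corollary 4.9** (Standard meta-solvers). *The conclusion of Theorem 4.1 holds for:*

1. *the anchored QRE with any full-support anchors and temperatures satisfying $\tau_t\log(1/\rho^t_{\min})\le1/12$;*
2. *any meta-game Nash equilibrium mixed with uniform mass $\varepsilon\in[0,1/12]$;*
3. *any iterative meta-solver, such as regularized replicator dynamics, that is run until the sum of the two restricted regrets is at most $1/6$;*
4. *any solver that is $\delta$-accurate for an estimate of the meta-game with entrywise error at most $\kappa$, if $\delta+2\kappa\le1/6$;*
5. *the $\alpha$-double oracle with $\alpha\le1/2$ and any of these meta-solvers.*

Item 1 includes the temperature cap under which Anonymous (2027) proves the escape on $G_k$, whose right-hand side is $1/k$.

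*Remark 4.10* (Random initialization). Give each player a secret first move with $k+1$ actions. One action enters $H_k$ as usual. Each of the other $k$ enters it with all of the player's moves fixed to those of $x^0$ (respectively $y^0$). This only duplicates strategies. Independent uniformly random pure strategies are copies of $x^0$ and $y^0$ with probability at least $1-2/(k+1)$, and Theorem 4.1 then applies. All three adversarial assumptions of Zhang & Sandholm (2024) are thus removed together.

## 5 Hot Starts and Annealing

An annealed QRE may be inaccurate in its first rounds, and then Theorem 4.1 does not apply directly. We let those rounds pass in a small bigger-number game placed in front of $H_k$.

For an integer $w\ge1$ and $\kappa\in(0,1/12]$, define $H_k^{w,\kappa}$ as follows. Each player secretly picks an *entry* in $\{-w,\dots,0,1\}$. If both entries are nonnegative, $H_k$ is played. A player with entry 1 plays it freely, and a player with entry 0 has its moves fixed to those of $x^0$ (respectively $y^0$). Otherwise the entries $i,j$ pay player 1

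$$\operatorname{sign}(i-j)\,\Big(\tfrac{11}{12}+\kappa\,\mathbb I\big[|i-j|=1\big]\Big).$$

This tree has $O(w^2)+k^{O(1)}$ nodes.

**Proposition 5.1** (Delayed lower bound). *Run DO on $H_k^{w,\kappa}$ with an exact oracle, starting both players at entry $-w$. Let $T\le w+2^k-2$. Suppose the meta-solution gives mass at least $2\kappa$ to each player's newest strategy in rounds $t<w$, and is $1/6$-accurate in rounds $w\le t<T$. Then its exploitability is at least $11/6$ in every round $t\le T$.*

A schedule that solves even a single decision problem quickly must cool quickly. Proposition 5.1 then applies to it.

**Theorem 5.2** (No polynomial annealing schedule). *Fix $\varepsilon\in(0,1]$. Assign to each target $\theta\in(0,1]$ a positive non-increasing temperature schedule that does not depend on the game. There is no polynomial $P$ such that perturbed PSRO, with exact meta-games and an exact oracle, reaches exploitability below $\theta$ within $P(N,1/\theta)$ rounds for all $\theta$, all game trees and all pure initial profiles. This holds for every tie-breaking rule. (Proofs in Appendix B.)*

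## 6 Round Complexity under Bounded Decision Depth

The family $G_k$ has decision depth 1, whereas the depth of $H_k$ grows with $k$. This growth is necessary for a lower bound at constant accuracy. For a pair of pure strategies $e=(x,y)$ and a profile $z=(\mu,\nu)$, write $\Gamma(e,z)=u(x,\nu)-u(\mu,y)$.

**Algorithm 1: Harmonic meta-solver**

Input: accuracy $\delta>0$. For epochs $j=1,2,\dots$:

1. Compute any $(\delta/2)$-accurate profile $z_j$ of the current meta-game, for example a Nash equilibrium or a sufficiently cold QRE.
2. Form the average
$$\bar z_j=\frac1{Z_j}\sum_{i=1}^j\frac{z_i}{j-i+\frac12},\qquad Z_j=\sum_{m=0}^{j-1}\frac1{m+\frac12}.$$
3. If $\bar z_j$ is not $\delta$-accurate, go to the next epoch without calling the oracle.
4. Otherwise play a round with meta-solution $\bar z_j$. If the pair $e$ of responses has $\Gamma(e,\bar z_j)\le\delta$, return $\bar z_j$.

This meta-solver is $\delta$-accurate and reads only meta-game payoffs.

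**Theorem 6.1** (Size-independent upper bound). *On every game tree of decision depth at most $b$, from any initial profile and with any $\eta$-oracle, Algorithm 1 returns a profile of exploitability at most $\delta+2\eta$ within $\lceil\exp(1+4\pi\,2^b/\delta)\rceil$ epochs, and hence within that many rounds.*

**Corollary 6.2** (Optimal dependence on depth). *Fix $\delta\in(0,1/6]$ and use an exact oracle. Consider the number of rounds needed to reach exploitability at most $\delta$, in the worst case over initial profiles and game trees of decision depth at most $b$. For the best $\delta$-accurate meta-solver this number is $2^{2^{\Theta(b)}}$. (Proofs in Appendix C.)*

## A Proofs for Section 4

**Proof of Lemma 4.2 (comparison).** Fix $m,n$ and draw the matrices independently and uniformly. Let $d$ be the first position at which $m$ and $n$ differ, with $d=k$ if $m=n$. If the walk ends at the leaf $\{d\}$, the output is correct.

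Call a step *faulty* if, in one of its two comparisons, different prefixes receive the same hash. Given the earlier matrices, a step is faulty with probability at most $2\cdot2^{-24}$.

The current interval $[l,l']$ always satisfies $l'\ge d$. Indeed, only *left* can decrease $l'$. It sets $l'=j$, and it is announced only if $m_{\le j}\ne n_{\le j}$. There are therefore three cases.

- If $l>d$, the prefixes of length $l-1$ differ. A non-faulty step moves up, toward $\{d\}$.
- If $l\le d$ and the interval is not a leaf, the first hashes agree. A non-faulty step moves to the child containing $d$.
- At the leaf $\{d\}$ the first hashes always agree, so the walk never leaves it.

The distance to $\{d\}$ starts at $L$, and a faulty step increases it by at most one. Hence the walk ends at $\{d\}$ if at most $L$ of the $3L$ steps are faulty. A union bound over sets of $L$ steps shows that the error probability is at most $2^{3L}2^{-23L}=k^{-20}$.

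Now draw $R=6k^{21}$ independent seeds. For a fixed pair $(m,n)$, the expected number of erring seeds is at most $6k$. By the Chernoff bound, this number exceeds $12k$ with probability at most $e^{-2k}$. There are $4^k$ pairs and $4^ke^{-2k}<1$, so some list works for all of them. □

**Proof of Lemma 4.3 (local successor rule).** We use circuits whose gates are constants, identity, NOT, and AND or OR of two distinct wires. In sign notation, each gate is the sign of an affine form with coefficients in $\{0,\pm1\}$ that takes only odd values. For instance, AND is $\operatorname{sign}(v+v'-1)$. Arithmetic on numbers in this proof is modulo $2^k$.

For an integer $K$, consider the map that sends $n$ to the bits of $n+K$ together with all message cells of a player holding $n+K$. Each message cell is a parity of some bits of $n+K$. Compute the map by a ripple-carry adder, trees of identity gates that copy the bits of the sum, and one parity tree per message cell. This circuit has $O(k^{5.76})$ gates and depth $O(k)$, with constants independent of $K$. Every gate and input is read at most twice.

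Choose $K=O(k)$ larger than this depth bound. Insert identity gates so that:

- there are exactly $K$ layers;
- layer $j$ reads only layer $j-1$, with the inputs as layer 0;
- the outputs are distinct gates in layer $K$.

The circuit now has $O(k^{6.76})$ gates. Add unread constant gates to reach exactly $k^7$, and let $C$ be the set of gates.

Let row $c$ of $(\xi,W)$ be the affine form of gate $c$, with one change: a reference to an input bit is replaced by a reference to the corresponding output bit of the sum. Property (3) then holds. For a gate $c$ in layer $j$, define $\sigma_c(n)$ as its value in the circuit on input $n-j$.

The outputs in $\sigma(n)$ are evaluated on input $n-K$. They therefore hold the bits of $n$ and the messages for $n$, which proves (1).

For (2), let $c$ lie in layer $j$. If $j\ge2$, the cells read by $c$ are evaluated in $\sigma(n)$ on input $n-(j-1)=(n+1)-j$. If $j=1$, they hold bits of $n=(n+1)-1$. In both cases $(\xi+W\sigma(n))_c$ is an odd integer with sign $\sigma_c(n+1)$. □

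**Proof of Lemma 4.5 (order).** Outside a $2k^{-20}+\zeta_1+\zeta_2$ fraction of the seeds, neither player appeals and the protocol is correct. At those seeds $D_r=\operatorname{sign}(m-n)$. By (4), $|A_r|\le1/2$, so (3) gives $|u_r-D_r|\le3\beta/2+2\lambda$. Hence

$$|u(x,y)-\operatorname{sign}(m-n)|\le\tfrac3{40}+2\lambda+2(2k^{-20}+\zeta_1+\zeta_2)\le\tfrac1{12}$$

for large $k$. □

**Proof of Lemma 4.6 (concentration).** Let $x,y$ be the level-$t$ strategies, and put $p=1-\mu_x$ and $q=1-\nu_y$. Lemma 4.5 gives

$$u(x,\nu)\ge\tfrac{11}{12}q+(1-q)\,u(x,y),\qquad u(\mu,y)\le-\tfrac{11}{12}p+(1-p)\,u(x,y),$$

and $|u(x,y)|\le1/12$. By (1),

$$\tfrac16\ge u(x,\nu)-u(\mu,y)\ge\tfrac{11}{12}(p+q)-\tfrac1{12}|p-q|\ge\tfrac56(p+q).$$

Thus $p+q\le1/5$. □

**Proof of Lemma 4.7 (audit).** We work with $4A_r\in[-2,2]$. Call an opposing strategy *current* if it is honest for $t$ at $r$. Against a current strategy, $x^+$ earns $1+s(\sigma(t+1),\sigma(t))\ge4/3$, by Lemma 4.3(2).

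*Case 1: $x$ has the wrong phase.* Against a current strategy the first indicator in (4) vanishes, so $x$ earns at most 0. Against any other strategy, $x$ earns at most 4 more than $x^+$. The advantage of $x^+$ against $\nu$ is therefore at least

$$\tfrac45\cdot\tfrac43-\tfrac15\cdot4=\tfrac4{15}.$$

*Case 2: $x$ has the right phase and $q\ge1$ wrong cells.* Against a current strategy each wrong cell costs at least $2/(3M)$, again by Lemma 4.3(2). Against an arbitrary strategy, at most one indicator in (4) is nonzero. By Lemma 4.3(3), flipping one cell of $v_1$ changes $s(v_1,v_2)$ by at most $6/(3M)$ and changes $s(v_2,v_1)$ by at most $4/(3M)$. The advantage of $x^+$ is therefore at least

$$\frac q{3M}\Big(\frac45\cdot2-\frac15\cdot6\Big)\ge\frac2{15M}.$$

Dividing by 4 proves the claim in both cases. The statement for player 2 follows from the antisymmetry of (4). □

**Proof of Lemma 4.8 (forced successor).**

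*Step 1: the response is honest at every seed.* Suppose it is not honest for $t+1$ at some seed $r$. At that seed alone, replace it by the triple that is honest for $t+1$ and appeals. We compare the three terms of (3) from the responder's point of view.

- The duel term does not get worse against any opposing strategy. An appeal by player 1 always wins. An appeal by player 2 wins unless player 1 appeals, and in that case player 2's choices do not affect the duel.
- The toll term gets worse by at most $\lambda$.
- By Lemma 4.7, the audit term improves by at least $\beta/(30M)=k^{-7}/600$. For large $k$ this is at least $2\lambda$.

The responder's overall payoff rises by at least $\lambda/R=k^{-29}/6>\eta$. This contradicts the definition of an $\eta$-oracle.

It remains to bound the fraction $f$ of seeds at which the response appeals. Withdraw all its appeals. This saves $\lambda f$ in tolls and leaves the audit unchanged. Hence

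$$\lambda f\le\eta+(\text{expected duel payoff lost by withdrawing}). \tag{5}$$

*Step 2: player 2 rarely appeals.* Fix a strategy of player 1 in the support of the mixture, of level $m\le t$. At a seed where it appeals, player 2's withdrawal changes nothing. At any other seed, both players send honest messages by Step 1. Player 2 then still wins unless the protocol errs on $(m,t+1)$.

By Lemma 4.2, the loss against this strategy is at most $2\cdot2k^{-20}$. The same bound holds against the mixture, so (5) gives

$$f\le k^8\big(k^{-30}+4k^{-20}\big)\le k^{-11}=\zeta_2.$$

This bound does not involve $\zeta_1$, because player 1's appeal has priority.

*Step 3: player 1 rarely appeals.* Fix a strategy of player 2 in the support, of level $n\le t$. After withdrawing, player 1 still wins unless that strategy appeals or the protocol errs on $(t+1,n)$. The loss is at most $2(\zeta_2+2k^{-20})$, so (5) gives

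$$f\le k^8\big(k^{-30}+2k^{-11}+4k^{-20}\big)\le k^{-2}=\zeta_1.$$

For either player, the response has level $t+1$. □

**Proof of Theorem 4.1.**

*Size.* In each of the $3L$ steps of a duel the players send 96 bits in total, so a duel has $O(k^{288})$ nodes. An audit has $O(Mk^{144})$ nodes. Multiplying by the number of seeds and the constant number of choices of phases and appeals gives $O(k^{309})$.

On any play, a player makes one six-way choice and sends at most $144L+1$ bits. The decision depth is at most $144L+4$.

*The run.* We claim that in each round $t\le2^k-2$, each population contains exactly one strategy of each level $0,\dots,t$ and nothing else. This holds for $t=0$. If it holds in round $t$, Lemma 4.6 shows that both mixtures give mass at least $4/5$ to level $t$. By Lemma 4.8, both responses have level $t+1$, which proves the claim.

Let $x^\star,y^\star$ have level $2^k-1$. For any profile $(\mu,\nu)$ on the populations of such a round, Lemma 4.5 gives

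$$\mathrm{NashConv}(\mu,\nu)\ge u(x^\star,\nu)-u(\mu,y^\star)\ge\tfrac{11}{12}+\tfrac{11}{12}=\tfrac{11}6.\qquad\square$$

**Proof of Corollary 4.9.** Item 1 follows from (2).

For item 2, let $v$ be the value of the meta-game. The maximum in (1) is at most $(1-\varepsilon)v+\varepsilon$, and the minimum is at least $(1-\varepsilon)v-\varepsilon$. The profile is therefore $2\varepsilon$-accurate.

Item 3 restates (1). For item 4, estimation changes each of the two terms of (1) by at most $\kappa$.

For item 5, the proof of Lemma 4.6 gives $|u(\mu^t,\nu^t)|\le p+q+1/12\le17/60$. Each response earns its player at least $11/12$, and so gains more than $1/2$. Both responses are added in every round, and the induction is unchanged. □

## B Proofs for Section 5

**Proof of Proposition 5.1.** Give entry $i\le0$ level $i$. Give a strategy with entry 1 the level of its play in $H_k$, if that play has one. Lemma 4.5 remains true because $\kappa\le1/12$, and therefore so does Lemma 4.6. We show by induction that in round $t\le T$, each population consists of one strategy of each level $-w,\dots,t-w$.

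*Rounds $t<w$.* Put $j=t-w<0$, and let $m\ge2\kappa$ be the opponent's mass on entry $j$. Entry $j+1$ earns $11/12+\kappa m$. Every higher entry earns $11/12$. Every entry at most $j$ earns at most

$$(1-m)\big(\tfrac{11}{12}+\kappa\big)<\tfrac{11}{12}.$$

So the best response is entry $j+1$.

*Rounds $w\le t<T$.* By Lemma 4.6, the opponent gives mass at least $4/5$ to level $t-w\ge0$. An entry at most 0 earns at most $\frac45\cdot\frac1{12}+\frac15$, whereas a strategy of level $t-w+1$ earns at least $11/12$. So the best response has entry 1.

All strategies with entry 1 earn the same amount against negative entries. The response is therefore an exact best response in $H_k$ to the opposing mixture conditioned on nonnegative entries. That mixture still gives mass at least $4/5$ to level $t-w$. By Lemma 4.8, the response has level $t-w+1$.

Through round $T$ all levels are at most $2^k-2$. Deviating to level $2^k-1$ shows that the exploitability is at least $11/6$. □

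**Proof of Theorem 5.2.** Suppose $P$ exists. We may assume its coefficients are nonnegative. Take a small $\theta\le\varepsilon/6$, let $(\tau_t)$ be its schedule, and put $g=6\theta/\varepsilon\le1$.

*Step 1: the schedule cools quickly.* Consider the three-node tree in which player 1 chooses between payoffs $-g$ and $0$, started from the worse action. Round 0 has exploitability $g>\theta$.

In every later round both actions are in the population, and the worse one has anchor mass at least $\varepsilon/2$. By the logit form, its mass in the meta-solution is at least $(\varepsilon/2)e^{-g/\tau_t}$. The exploitability is thus at least $3\theta e^{-g/\tau_t}$.

By assumption, the exploitability is below $\theta$ in some round $w$ with $1\le w\le P(3,1/\theta)$. This forces $g/\tau_w>\log3>1$. Since the schedule is non-increasing, $\tau_t<g$ for all $t\ge w$.

*Step 2: a hard game for this schedule.* Let $k$ be the power of two in $[1/\theta,2/\theta)$, and set

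$$\kappa=\min\Big\{\frac1{12},\ \frac{\varepsilon}{2w}e^{-2/\tau_w}\Big\},\qquad T=\big\lfloor\varepsilon\,e^{1/(12g)}\big\rfloor=\big\lfloor\varepsilon\,e^{\varepsilon/(72\theta)}\big\rfloor.$$

Then $T\le e^{k/72}\le2^k-2$. Run perturbed PSRO on $H_k^{w,\kappa}$ from the entries $-w$.

For $t<w$ we have $\rho_{\min}\ge\varepsilon/w$ and $\tau_t\ge\tau_w$. By (2), every population strategy has mass at least $2\kappa$. For $w\le t<T$, (2) bounds the left side of (1) by

$$2g\log\big((t+1)/\varepsilon\big)\le\tfrac16.$$

By Proposition 5.1, the exploitability is at least $11/6$ through round $T$.

The tree has $N=O(w^2)+k^{O(1)}$ nodes, which is polynomial in $1/\theta$. Hence $P(N,1/\theta)$ is polynomial in $1/\theta$, while $T$ is exponential in $1/\theta$. For small $\theta$ this is a contradiction. □

## C Proofs for Section 6

**Proof of Theorem 6.1.** A returned profile has exploitability at most $\delta+2\eta$, by the stopping test and the definition of the oracle. It remains to bound the number of epochs.

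*Step 1: a Euclidean representation.* For a leaf $\ell$, let $c(\ell)$ be the product of the chance probabilities on its path. Let $x[\ell]\in\{0,1\}$ indicate that $x$ takes all of player 1's actions on that path, and define $y[\ell]$ likewise. Put

$$F(x)_\ell=\sqrt{c(\ell)}\,x[\ell],\qquad G(y)_\ell=\sqrt{c(\ell)}\,u(\ell)\,y[\ell].$$

Then $u(x,y)=\langle F(x),G(y)\rangle$.

If $x$ faces an opponent who picks every action uniformly, leaf $\ell$ is reached with probability at least $2^{-b}c(\ell)x[\ell]$. Summing over leaves gives $\|F(x)\|^2\le2^b$. Similarly $\|G(y)\|^2\le2^b$. Extending $F$ and $G$ linearly to mixtures preserves these bounds. Therefore

$$\Gamma(e,z)=\big\langle(F(x),-G(y)),\,(G(\nu),F(\mu))\big\rangle$$

is the inner product of a vector depending only on $e$ and a vector depending only on $z$. Each has squared norm at most $2^{b+1}$.

*Step 2: a triangular pattern.* Suppose the algorithm does not return in epochs $1,\dots,T$. At the end of epoch $j$, the populations contain a pair $e_j$ with $\Gamma(e_j,\bar z_j)>\delta$. This pair is the witness of inaccuracy if no round was played, and the pair of responses otherwise. Populations only grow, so $\Gamma(e_j,z_i)\le\delta/2$ for all $i>j$. Define

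$$S=\sum_{j=1}^T\sum_{i=1}^T\frac{\Gamma(e_j,z_i)}{j-i+\frac12}.$$

Fix $j$. The terms with $i\le j$ sum to $Z_j\,\Gamma(e_j,\bar z_j)>\delta Z_j$. The terms with $i>j$ have negative coefficients whose absolute values sum to $Z_{T-j}$, where $Z_0=0$. They contribute at least $-(\delta/2)Z_{T-j}$. Since $Z_j\ge\log j$, summing over $j$ gives

$$S>\frac\delta2\sum_{j=1}^TZ_j\ge\frac\delta2\,T(\log T-1).$$

*Step 3: Hilbert's inequality.* For every integer $m$, the number $1/(m+\frac12)$ is the $m$-th Fourier coefficient of the function $\omega\mapsto\mathrm i\pi e^{-\mathrm i\omega/2}$ on $(0,2\pi)$. This function has modulus $\pi$. The matrix with entries $1/(j-i+\frac12)$ therefore has operator norm at most $\pi$.

Apply this bound in each coordinate of the vectors from Step 1, and then use Cauchy–Schwarz. This gives $S\le\pi\,T\,2^{b+1}$.

Combining Steps 2 and 3 yields $\log T<1+4\pi\,2^b/\delta$. □

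**Proof of Corollary 6.2.** The upper bound is Theorem 6.1 with $\eta=0$. For the lower bound, let $b$ be large and take $L=\lfloor(b-4)/144\rfloor$ and $k=2^L$. Then $H_k$ has decision depth at most $b$. A $\delta$-accurate meta-solver is also $1/6$-accurate. By Theorem 4.1 it needs at least $2^k-1=2^{2^{\Omega(b)}}$ rounds. □

## D Conclusion

Perturbing the meta-solver removes the lower bound on $G_k$, but no meta-solver that stays within $1/6$ of equilibrium in the meta-game is polynomial on all game trees. A polynomial version of this loop must, in some round, submit a profile that its own populations can already exploit by more than $1/6$. Among accurate meta-solvers at fixed accuracy, the optimal worst-case round count is doubly exponential in the decision depth. Our results do not settle temperature schedules that reheat, or that stay hot for a period tuned to the size of the game.
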